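# The Price of Row Mixing for Sparse Recovery from Structurally-Subsampled Unitary Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A structurally-subsampled unitary matrix is formed by adding the rows of a $p\times p$ unitary matrix $U$ in blocks of $k$, with random signs, and keeping a random set of the sums. Bajwa, Sayeed, and Nowak conjectured that such matrices perform within a factor depending only on $k$ of ordinary subsampled unitary matrices. We show that this is false when $U$ is fixed and performance means the number of rows needed for $\ell_1$ recovery. For large $p$, $2\le k\le\sqrt p$, and $S\le(p/k)^{1/5}$, we construct a highly coherent orthogonal matrix for which $O(S\log p)$ random rows recover all $S$-sparse signals. After mixing, order $\sqrt{(p/k)\log k}$ times as many rows are needed to recover a single 1-sparse signal. This factor is sharp up to constants among all unitary matrices for which at most $(p/k)^{1/3}$ random rows give the null space property with a fixed margin. For fixed $k$, matrices that recover from $O(S\log p)$ rows, and a coherence bound $\mu\gtrsim\sqrt{\log p}$, the worst factor is $\min\{\mu^2,S+\mu\}$ up to logarithms. If also $S\ge\log^2p$, a gap from $S\log p$ to $S^2$ rows survives column normalization.**

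## I. INTRODUCTION

### A. Background

Compressive sensing seeks to recover a signal $x\in\mathbb C^p$ with at most $S$ nonzero entries from $n\ll p$ observations $y=Ax$. The standard decoder is *basis pursuit* (BP), which returns a solution of $Az=y$ of least $\ell_1$ norm. Its success is governed by the kernel of $A$.

*Definition 1:* A matrix $A$ has the *null space property*, written $A\in NSP(S,\rho)$, if
$$\|v_T\|_1\le\rho\|v\|_1\qquad\text{for all }v\in\ker A\text{ and all }|T|\le S.\tag{1}$$

If $\rho<1/2$, then BP recovers every $S$-sparse signal [1]. The restricted isometry property (RIP) of order $2S$, with a small enough constant, implies (1) [2]. Recovery of all $S$-sparse signals by BP requires $\Omega(S\log(p/S))$ rows, and Gaussian matrices attain this order [1].

Many acquisition systems observe random rows of a unitary matrix $U$. Guarantees for them are stated in terms of the *coherence* $\mu_U=\sqrt p\max_{i,j}|u_{ij}|$, and $\mu_U^2S\log^{O(1)}p$ rows suffice for the RIP [3], [4]. For $\mu_U=1$, Burstein, Iosevich, and Krause [5] recently reduced the count to $O(S\log(2S)\log(2ep/S))$. This matches the lower bound of Błasiok et al. [6] for Walsh matrices in the range where that bound applies.

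### B. Structurally-Subsampled Unitary Matrices

Some systems can only observe superpositions of rows. Bajwa, Sayeed, and Nowak [7] modeled them as follows, with the random demodulator [8] as a special case.

*Definition 2:* Let $p=km$, and divide the rows of $U$ into $m$ consecutive blocks $u_{i1},\dots,u_{ik}$. Given independent Rademacher signs $a_{il}$, let $\Phi$ have the rows
$$\Phi_i=\sum_{l=1}^k a_{il}u_{il},\qquad i=1,\dots,m.$$
For a uniformly random $n$-element set $\Omega\subset\{1,\dots,m\}$, the *structurally-subsampled unitary matrix* is $A_k=\sqrt{m/n}\,\Phi_\Omega$. The *canonical* matrix $A_1$ consists of $n$ random rows of $U$, multiplied by $\sqrt{p/n}$.

By [7, Theorem 1], $A_k$ has the RIP of order $S>2$, with any fixed constant and any fixed probability below one, when $p$ is large and
$$n\ge C\mu_U^2S\log^3p\log^2S.\tag{2}$$
In [7, Section IV], the authors conjecture that the performance of $A_k$ differs from that of $A_1$ by a function of $k$ rather than of $p$. Later upper bounds for related ensembles [9], [10] also suggest that mixing is harmless. Indeed, Nelson, Price, and Wootters [9] used signed sums of rows to improve on the bounds then known for plain subsampling.

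We study the conjecture as a comparison of $A_k$ and $A_1$ for the same $U$, with performance measured by sparse recovery.

### C. Main Results

Our examples use the parameter range
$$p=km,\qquad 2\le k\le\sqrt p,\qquad 1\le S\le m^{1/5}.\tag{3}$$

*Theorem 1:* Fix $\rho\in(0,1/2)$ and $\eta\in(0,1)$. There are positive constants $c_1,c_2,p_0$, depending only on $\rho$ and $\eta$, such that whenever (3) holds and $p\ge p_0$, some real orthogonal matrix $U$ has both of the following properties.

(a) If $n\ge c_1S\log p$, then $A_1\in NSP(S,\rho)$ with probability at least $1-\eta$.

(b) If $n\le c_2\sqrt{m\log k}\;S\log p$, then with probability at least $1-\eta$ there is a vector $z$ with
$$A_kz=A_ke_1\qquad\text{and}\qquad\|z\|_1\le\eta.$$

Thus canonical subsampling of $U$ attains the optimal order, while adding its rows in pairs multiplies the required number of rows by order $\sqrt p$.

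*Remark 1:* The failure in (b) concerns one fixed 1-sparse signal, so lowering the sparsity does not repair it. It also constrains other decoders. Suppose that a decoder has $\ell_1$ error at most $C_0$ times the best 1-term approximation error, for every signal. It must return $e_1$ on input $A_kz$, and hence $C_0\ge(1-\eta)/\eta$.

The second result holds for every unitary matrix and shows that Theorem 1 is extremal.

*Theorem 2:* Let $U$ be unitary, $p=km$, $k\ge2$, and $0<\rho<\rho'<1/2$. Suppose that $A_1$ with $n_1$ rows belongs to $NSP(S,\rho)$ with probability at least $1/2$. Then, for an absolute constant $C$, the matrix $A_k$ with $n\le m$ rows satisfies
$$\Pr\big(A_k\notin NSP(S,\rho')\big)\le\frac{Cn_1}{(\rho'-\rho)n}\min\left\{\frac{\sqrt{m\log k}\,\log p}{\log(2m/n)},\ \sqrt{n\log p}+\mu_U\sqrt k\log p\right\}.\tag{4}$$

Let $N_k(U,S,\rho)$ be the least $n$ for which $A_k\in NSP(S,\rho)$ with probability at least $1/2$.

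*Corollary 1:* Fix $0<\rho<\rho'<1/2$. For large $p$ in the range (3),
$$\max_{U:\ N_1(U,S,\rho)\le m^{1/3}}\ \frac{N_k(U,S,\rho')}{N_1(U,S,\rho)}=\Theta\left(\sqrt{\frac{p\log k}{k}}\right),$$
where the implied constants depend only on $\rho$ and $\rho'$.

The closest earlier examples that we know are due to Lecué and Mendelson [11]. They showed that rare large entries in a matrix with independent rows can make BP fail on 1-sparse signals. We use that idea too. The additional difficulty is that the large entries must be harmless when the same unitary matrix is subsampled canonically.

### D. Organization

Section II proves Theorems 1 and 2 and Corollary 1. Section III applies the construction to matrices of prescribed coherence and to normalized columns. Section IV discusses the scope of the results.

## II. PROOFS OF THE MAIN RESULTS

The matrix in Theorem 1 has three main kinds of rows. *Generic rows* recover almost every sparse signal. A few *detectors* handle one exceptional signal $x_0$, and sampling one of them is enough. *Masks* have large entries in a few columns.

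Sampling a mask separately can only shrink the kernel. When a mask is added to a detector, however, its large entries can imitate the observation of $x_0$ at a small $\ell_1$ cost. The imitation leaves a residue on the generic rows, so we put masks in those blocks too, in order to cancel it.

Below, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless a subscript indicates a dependence. We write $\|\cdot\|$ for the spectral norm. Since random samples can be nested, the probability in Theorem 1(a) is nondecreasing in $n$, and that in Theorem 1(b) is nonincreasing.

We need three standard facts about uniformly random subspaces.

*Lemma 1 (Kashin [12], Szarek [13]):* With probability tending to one as $N\to\infty$, a random subspace of $\mathbb R^N$ of dimension at most $9N/10$ satisfies $\|w\|_1\ge c\sqrt N\|w\|_2$ for all its elements $w$.

*Lemma 2 (Gordon [14]):* Let $\Theta$ be a closed subset of the unit sphere of a Euclidean space. Suppose that $\mathbb E\sup_{x\in\Theta}\langle g,x\rangle\le\sqrt h/2$ for a standard Gaussian vector $g$. Then a random subspace of codimension $h$ misses $\Theta$ with probability at least $1-e^{-ch}$.

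*Lemma 3:* Let $\Pi$ project onto a random $d$-dimensional subspace of $\mathbb R^D$, and let $P_V$ project onto a fixed subspace $V$ of dimension at most $n$. Then
$$\mathbb E\,\big\|P_V\big(\Pi-\tfrac dDI\big)P_V\big\|\le C\,\frac{\sqrt{nd}+n}{D}.$$

*Proof:* See the Appendix. ∎

### A. The Construction

Assume (3) and let $p$ be large. The construction takes an integer $1\le k'\le k/2$, a support size $s\le S$, and a number $\sigma\in(0,1]$. With $C_\rho$ sufficiently large, put
$$h=\lceil C_\rho S\log p\rceil,\quad b=\Big\lfloor\frac m{8h}\Big\rfloor,\quad B=(k-k')b,\quad D=k'm,\quad d=\lfloor D/8\rfloor.$$
Then $p/(32h)\le B\le p/(8h)$.

Choose disjoint coordinate sets $\{1,\dots,s\}$, $G_1,\dots,G_B$, $J$, and $J'$, with $|G_j|=h$, $|J|=D$, and $|J'|=2d$. They use at most $s+3p/4\le p$ coordinates. Set
$$x_0=s^{-1/2}\mathbf 1_{\{1,\dots,s\}},\qquad g_j=h^{-1/2}\mathbf 1_{G_j}.$$
Let $H_N$ be the Hartley matrix, whose entries are $N^{-1/2}(\cos+\sin)(2\pi(i-1)(j-1)/N)$. It is orthogonal, its entries have modulus at most $\sqrt{2/N}$, and every entry of its first column is $N^{-1/2}$.

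*Detectors.* Put $\xi_1=\sigma x_0+\sqrt{1-\sigma^2}\,g_1$ and $\xi_j=g_j$ for $j\ge2$. The $B$ detectors are the vectors $\sum_j(H_B)_{ij}\xi_j$. Each has inner product $\sigma/\sqrt B$ with $x_0$. If $\sigma<1$, we add one *spare row*, $\sqrt{1-\sigma^2}\,x_0-\sigma g_1$. These rows are orthonormal. Their span $X$ has the orthonormal basis $x_0,g_1,\dots,g_B$, with $g_1$ omitted when $\sigma=1$.

*Masks.* Fix an orthonormal basis $\{\phi_{il}:i\le m,\ l\le k'\}$ of $\mathbb R^J$, to be specified later. Let $F\subset\mathbb R^J$ be a random $d$-dimensional subspace with projection $\Pi$, and let $\iota:F\to\mathbb R^{J'}$ be a uniformly random linear isometry. The map
$$Qu=u-\Pi u+\iota\Pi u$$
is an isometry from $\mathbb R^J$ onto $L=(\mathbb R^J\cap F^\perp)\oplus\iota F$. The masks are the vectors $Q\phi_{il}$.

*Generic rows.* Let $E=(X\oplus L)^\perp$, and let $P$ be the projection onto $E$. Note that $\dim E\ge p/3$. The generic rows form a uniformly random orthonormal basis of $E$.

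The first $k'$ rows of block $i$ are the masks $Q\phi_{il}$. The other positions in blocks $1,\dots,b$ hold the detectors. The spare row, if present, goes into block $m$, and generic rows fill all remaining positions. This defines a random orthogonal matrix $U$, of which we will fix a suitable realization.

### B. Canonical Subsampling

First, we show that $A_1$ recovers sparse signals.

*Lemma 4:* With probability $1-o(1)$, the matrix $U$ has the following property. For each $n$, except with probability at most $p^{-1}+2e^{-n/(32h)}$ over the sampled rows, all $v\in\ker A_1$ and $|T|\le S$ satisfy
$$\|v_T\|_1\le\left(\frac{\sqrt{2s}}{\sigma\sqrt h}+C\sqrt{\frac{S\log p}h}\right)\|v\|_1.\tag{5}$$

*Proof:* Apply Lemma 1 to the two summands of $L$, which have disjoint supports. With probability $1-o(1)$,
$$\|w\|_1\ge c\sqrt D\,\|w\|_2\qquad(w\in L).\tag{6}$$
Call a set of $h$ generic rows *good* if every real $v$ orthogonal to them satisfies
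$$\|Pv\|_2\le C\sqrt{\log p/h}\;\|v\|_1.\tag{7}$$
The set $\{Pv:\|Pv\|_2=1,\ \|v\|_1\le R\}$ has Gaussian width at most $R\sqrt{2\log(2p)}$. Apply Lemma 2 in $E$ with $R=c\sqrt{h/\log p}$. It shows that each set of $h$ generic rows is good with probability at least $1-e^{-ch}\ge1-p^{-2}$. By Markov's inequality, with probability at least $1-1/p$, all but a fraction $1/p$ of these sets are good. Fix $U$ with this property and (6).

We may assume $n\ge6h$, since the assertion is otherwise vacuous. By Hoeffding's inequality, the sample contains at least $n/6\ge h$ generic rows except with probability $e^{-n/18}$. A random choice of $h$ of them is then good except with probability $1/p$. The sample also contains a detector except with probability $(1-B/p)^n\le e^{-n/(32h)}$.

Assume these events, and decompose $v\in\ker A_1$ orthogonally as
$$v=\alpha x_0+\sum_j\beta_jg_j+w+Pv,\qquad w\in L.$$
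The sets $G_j$ are disjoint, so $\|\beta\|_2\le\|\beta\|_1\le\|v\|_1/\sqrt h$. Orthogonality to the sampled detector gives
$$\sigma|\alpha|\le\sqrt2\,\|\beta\|_1\le\sqrt{2/h}\,\|v\|_1.\tag{8}$$
On $J\cup J'$ we have $w=v-Pv$. For real $v$, (6) therefore gives
$$c\sqrt D\,\|w\|_2\le\|v\|_1+\sqrt{2D}\,\|Pv\|_2.$$
Together with (7) and $D\ge h$, this yields
$$\|v-\alpha x_0\|_2\le C\sqrt{\log p/h}\;\|v\|_1.\tag{9}$$
Since $U$ is real, (9) extends to complex $v$ by taking real and imaginary parts. Finally, $\|v_T\|_1\le\sqrt s\,|\alpha|+\sqrt S\,\|v-\alpha x_0\|_2$, so (8) and (9) prove (5). ∎

### C. Structured Subsampling

Second, we imitate the observations $y=\Phi_\Omega x_0$. Suppose that $m\notin\Omega$. Then $y_i=0$ for $i>b$, while
$$y_i=\frac\sigma{\sqrt B}\sum_{l>k'}a_{il}\qquad(i\le b).$$
For the purpose of taking expectations, define $y\in\mathbb R^\Omega$ by these formulas for every $\Omega$. Then $\mathbb Ey_i^2=\sigma^2/b$ for $i\le b$, and
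$$\mathbb E\|y\|_2^2=\sigma^2n/m.\tag{10}$$

Put $f_i=\sum_{l\le k'}a_{il}\phi_{il}$. For each $i$, choose a unit vector $\psi_i$ in the span of $\phi_{i1},\dots,\phi_{ik'}$, depending only on the signs, such that $\nu_i=\langle f_i,\psi_i\rangle$ has modulus at least one.

*Lemma 5:* Fix $\eta\in(0,1)$, let $p$ be large, and let $1\le n\le m^{0.9}$. With probability at least $3/4$, the matrix $U$ has the following property. With probability at least $1-\eta/2$ over $\Omega$ and the signs, there are $t',t''\in\mathbb R^\Omega$ such that $z=\sum_{i\in\Omega}(t_i'+t_i'')\psi_i$ satisfies $A_kz=A_kx_0$ and
$$|t_i'|\le\frac{2|y_i|}{|\nu_i|},\qquad\|t''\|_2\le C_\eta\sqrt{\frac nm}\,\|y\|_2.\tag{11}$$

*Proof:* Fix the signs and a set $\Omega$ that does not contain $m$. Consider the $n\times n$ matrices
$$M=(\langle\Phi_i,\psi_j\rangle)_{i,j\in\Omega},\qquad\Delta=(1-d/D)\,\mathrm{diag}(\nu_i),\qquad\Gamma=M-\Delta.$$
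Write $\Phi_i=Qf_i+r_i$, where $r_i$ is the signed sum of the last $k-k'$ rows of block $i$. The vector $\psi_j$ is supported on $J$ and is orthogonal to $f_i$ for $i\ne j$. Hence
$$\Gamma_{ij}=-\big\langle(\Pi-\tfrac dDI)f_i,\psi_j\big\rangle+\langle r_i,\psi_j\rangle.$$

Each of the families $\{f_i/\sqrt{k'}\}$ and $\{\psi_j\}$ is orthonormal. Lemma 3, applied to their joint span, bounds the expected norm of the first matrix by $C\sqrt{k'n/D}=C\sqrt{n/m}$.

In the second matrix, the rows with $i\le b$ vanish, because vectors in $X$ vanish on $J$. Given $E$, the remaining vectors $r_i/\sqrt{k-k'}$ form a uniformly random orthonormal system of at most $n$ vectors in $E$. Let $\Pi'$ project onto their span, and put $V=P\,\mathrm{span}\{\psi_j:j\in\Omega\}$. The squared norm of the second matrix is at most $k\|P_V\Pi'P_V\|$. By Lemma 3, its expectation is at most $Ckn/\dim E\le Cn/m$.

Thus $\mathbb E[\|\Gamma\|\mathbf 1_{m\notin\Omega}]\le C\sqrt{n/m}$. With probability at least $3/4$ over $U$, the conditional expectation given $U$ is at most four times this bound. For such $U$, Markov's inequality and $\Pr(m\in\Omega)=n/m$ show that, with probability at least $1-\eta/2$,
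$$m\notin\Omega\qquad\text{and}\qquad\|\Gamma\|\le C_\eta\sqrt{n/m}\le1/4.$$
The diagonal entries of $\Delta$ have modulus at least $7/8$, so $\|\Delta^{-1}\|\le2$ and $\|M^{-1}\|\le2$. Set
$$t'=\Delta^{-1}y,\qquad t''=-\Delta^{-1}\Gamma M^{-1}y.$$
Then $t'+t''=M^{-1}y$, which gives $\Phi_\Omega z=y$. The bounds (11) follow. ∎

*Proof of Theorem 1:* Take $s=1$, $k'=\lfloor k/2\rfloor$, and $\sigma=3/(\rho\sqrt h)$, so that $x_0=e_1$. For large $C_\rho$, the factor in (5) is at most $\rho$. Lemma 4 therefore gives (a).

For (b), divide $J$ into $m$ sets $J_i$ of size $k'$, and put $\ell=\max\{1,\lfloor\frac12\log_2k'\rfloor\}$. Form a $k'\times k'$ block-diagonal matrix from $\lfloor k'/\ell\rfloor$ copies of $H_\ell$ and an identity block for the remainder. Let $\phi_{i1},\dots,\phi_{ik'}$ be its rows, placed on $J_i$. Let $\psi_i$ be the coordinate vector at a largest entry of $|f_i|$. Since $f_i$ has norm $\sqrt{k'}$ and is supported on $k'$ coordinates,
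$$|\nu_i|=\|f_i\|_\infty\ge1.$$
If the $\ell$ signs belonging to some copy of $H_\ell$ agree, then $|\nu_i|\ge\sqrt\ell$. For $k'\ge4$, the probability that this happens for no copy is at most $\exp(-\lfloor k'/\ell\rfloor2^{1-\ell})\le\exp(-\sqrt{k'}/\ell)$. Consequently, for all $k\ge2$,
$$\mathbb E\,\nu_i^{-2}\le C/\log k.\tag{12}$$

It suffices to treat $n=\lfloor\varepsilon h\sqrt{m\log k}\rfloor$, with $\varepsilon=\varepsilon(\rho,\eta)$ small. By (3), $n\le m^{0.9}$ for large $p$. Fix $U$ satisfying both Lemma 4 and Lemma 5. The $\psi_i$ are coordinate vectors, so (11) gives
$$\|z\|_1\le2\sum_{i\in\Omega}\frac{|y_i|}{|\nu_i|}+C_\eta\frac n{\sqrt m}\|y\|_2.$$
On average, $nb/m$ sampled indices satisfy $i\le b$. By (10), (12), and the Cauchy–Schwarz inequality, the right side has expectation at most
$$C\,\frac{nb}m\cdot\frac\sigma{\sqrt{b\log k}}+C_\eta\frac{\sigma n^{3/2}}m\ \le\ \frac{C\varepsilon}\rho+\frac{C_\eta h(\log k)^{3/4}}{\rho\,m^{1/4}}.$$
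The last term tends to zero, because $S\le m^{1/5}$ and $p\le m^2$. For small $\varepsilon$ and large $p$, the expectation is thus at most $\eta^2/2$. Markov's inequality and Lemma 5 prove (b). ∎

### D. The Converse

Finally, we prove Theorem 2. Its hypothesis concerns only kernels, and we begin by converting it into an uncertainty principle for $U$. The projection step is a standard way to obtain stability from a null space property; see [15].

Write $\gamma=\rho'-\rho$, and let
$$\mathcal V=\{v\in\mathbb C^p:\ \|v\|_1=1,\ \|v_T\|_1\ge\rho'\text{ for some }|T|\le S\}.$$

*Lemma 6:* Under the hypothesis of Theorem 2, every $v\in\mathcal V$ satisfies
$$\|Uv\|_1\ge\frac{\gamma\sqrt p}{4n_1}.$$

*Proof:* Let $\Lambda$ be a set of $n_1$ rows with $U_\Lambda\in NSP(S,\rho)$. Let $v'$ be the orthogonal projection of $v$ onto $\ker U_\Lambda$, and put $\tau=\|v-v'\|_1$. Then
$$\rho'-\tau\le\|v'_T\|_1\le\rho(1+\tau),$$
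so $\tau\ge\gamma/2$. The rows of $U_\Lambda$ are orthonormal, and hence
$$\|U_\Lambda v\|_1\ge\|U_\Lambda v\|_2=\|v-v'\|_2\ge\frac\gamma{2\sqrt p}.$$
This holds for at least half of all sets $\Lambda$. Since $\mathbb E\|U_\Lambda v\|_1=(n_1/p)\|Uv\|_1$, the lemma follows. ∎

The remaining argument uses symmetrization and contraction, as in the small-ball approach to sparse recovery [16].

*Proof of Theorem 2:* Put $\omega_{ij}=\mathbb E|\Phi_{ij}|^2$. Unitarity gives $\sum_i\omega_{ij}=1$ and $\sum_j\omega_{ij}=k$. Let $K=2\sqrt{\log(400k)}$. We apply Hoeffding's inequality to real and imaginary parts, and use $e^{-a/\omega}\le\omega e^{-a}$ for $a\ge1$ and $0<\omega\le1$. This gives
$$\Pr(\|\Phi_i\|_\infty>K)\le4\sum_{j:\,\omega_{ij}>0}e^{-K^2/(4\omega_{ij})}\le4ke^{-K^2/4}=\frac1{100}.$$

Let $\tilde\Phi_i=\Phi_i\mathbf 1\{\|\Phi_i\|_\infty\le K\}$. These rows are independent and symmetric. Write $(Uv)^{(i)}\in\mathbb C^k$ for block $i$ of $Uv$. The Khintchine inequality gives $\mathbb E|\Phi_iv|\ge\|(Uv)^{(i)}\|_2/\sqrt3$. By Cauchy–Schwarz, truncation removes at most $\|(Uv)^{(i)}\|_2/10$ from this expectation. Therefore
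$$\mathbb E|\tilde\Phi_iv|\ge\frac{2}{5\sqrt k}\|(Uv)^{(i)}\|_1.\tag{13}$$

For the moment, select blocks by independent Bernoulli variables $\zeta_i$ of mean $q=n/(2m)$. Define
$$Z(v)=\sum_i\zeta_i\big(|\mathrm{Re}\,\tilde\Phi_iv|+|\mathrm{Im}\,\tilde\Phi_iv|\big),\qquad W=\mathbb E\Big\|\sum_i\zeta_i\tilde\Phi_i\Big\|_\infty.$$
By (13) and Lemma 6,
$$\mathbb EZ(v)\ge\frac{\gamma n}{20n_1\sqrt m}\qquad(v\in\mathcal V).$$
Symmetrization, the contraction principle [17, Theorem 4.12], and the symmetry of the rows give
$$\mathbb E\sup_{\|v\|_1\le1}|Z(v)-\mathbb EZ(v)|\le8W.$$
If the selected rows of $\Phi$ violate $NSP(S,\rho')$, then $Z(v)=0$ for some $v\in\mathcal V$. By Markov's inequality, this has probability at most $160Wn_1\sqrt m/(\gamma n)$.

The Bernoulli sample has at most $n$ elements with probability at least $1/2$, and it is uniform given its size. By monotonicity, for a uniform sample of size $n$,
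$$\Pr\big(A_k\notin NSP(S,\rho')\big)\le\frac{320\,Wn_1\sqrt m}{\gamma n}.\tag{14}$$

It remains to bound $W$. A symmetric real variable $Y$ with $|Y|\le R$, independent of $\zeta_i$, satisfies
$$\mathbb Ee^{t\zeta_iY}\le\exp\left(q\,\mathbb EY^2\,\frac{\cosh(tR)-1}{R^2}\right).$$
Apply this to the real and imaginary parts of each column, using $\sum_i\omega_{ij}=1$. Whenever all $|\tilde\Phi_{ij}|\le R$, we obtain
$$W\le\frac{\sqrt2}t\left(\log(4p)+q\,\frac{\cosh(tR)-1}{R^2}\right)\qquad(t>0).$$
The choice $R=K$, $t=K^{-1}\log(1/q)$ yields
$$W\le\frac{C\sqrt{\log k}\,\log p}{\log(2m/n)}.$$
The choice $R=k\mu_U/\sqrt p$, $t=\min\{1/R,\sqrt{\log p/q}\}$ yields
$$W\le C\big(\sqrt{q\log p}+R\log p\big).$$
Substituting these two bounds in (14) proves (4). ∎

*Proof of Corollary 1:* Take $U$ from Theorem 1 with $\eta=1/4$. Then $N_1(U,S,\rho)=O(S\log p)$, which is at most $m^{1/3}$ for large $p$. In (b), the kernel vector $e_1-z$ has more than half of its $\ell_1$ norm on one coordinate. This proves the lower bound.

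For the upper bound, let $n_1=N_1(U,S,\rho)\le m^{1/3}$ and $n=\lceil C_\gamma n_1\sqrt{m\log k}\rceil$. For large $p$ we have $n\le m^{0.9}$, so $\log(2m/n)\ge(\log p)/20$. The right side of (4) is then at most $1/2$ if $C_\gamma$ is large enough. ∎

## III. APPLICATION: MATRICES OF PRESCRIBED COHERENCE

### A. Dependence on the Coherence

The matrix of Theorem 1 has coherence of order $\sqrt p$. By spreading its masks over more columns, we obtain examples with smaller coherence.

*Theorem 3:* Fix $k\ge2$, $\rho\in(0,1/2)$, and $\eta\in(0,1)$. There are positive constants $c_1,c_3,c_4$, depending only on these parameters, for which the following holds. Let $p$ be large, assume (3), and let $c_3\log p\le\mu^2\le p$. Then there are a real orthogonal $U$ with $\mu_U\le\mu$ and an $S$-sparse unit vector $x_0$ such that Theorem 1(a) holds and, whenever
$$n\le c_4\,S\min\{\mu^2,\ S+\mu\},\tag{15}$$
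with probability at least $1-\eta$ some $z$ satisfies $A_kz=A_kx_0$ and $\|z\|_1\le\eta\|x_0\|_1$.

*Proof:* Use the construction with $s=S$, $\sigma=1$, and $k'=1$. There is no spare row, and Lemma 4 again gives (a).

Let $\log p\le\lambda\le m$ and $N=\lceil m/\lambda\rceil$. Let $\phi_{11},\dots,\phi_{m1}$ be the rows, in order, of an $m\times m$ block-diagonal matrix whose blocks are Hartley matrices of orders between $N$ and $2N$. Take $\psi_i=\phi_{i1}$, so that $|\nu_i|=1$.

We first bound the coherence. Consider a random vector of norm at most one whose law is rotation invariant in an $N'$-dimensional subspace of $\mathbb R^p$. By concentration on the sphere, all its entries are at most $C\sqrt{\log p/N'}$ in modulus, except with probability $p^{-2}$. This applies to each generic row. A mask can be written as
$$Q\psi_i=(1-\|\Pi\psi_i\|_2^2)\psi_i-u+u',$$
where $u$ and $u'$ are random vectors of this kind in $\mathbb R^J\cap\psi_i^\perp$ and $\mathbb R^{J'}$, respectively. The entries of $\psi_i$ are at most $\sqrt{2/N}$, and those of a detector are at most $\sqrt{2/(BS)}$. Thus, with probability $1-o(1)$,
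$$\mu_U^2\le C_\rho'\,k\lambda$$
for some $C'_\rho\ge1$. We take $\lambda=\mu^2/(C_\rho'k)$, which is admissible if $c_3\ge C'_\rho k$.

Now put $n=\lfloor\varepsilon S\max\{\min(\lambda,S),\sqrt\lambda\}\rfloor$, with $\varepsilon$ small. We may assume $n\ge1$, and (3) gives $n\le m^{0.9}$. Fix $U$ satisfying the coherence bound and Lemmas 4 and 5.

Let $r$ be the number of sampled indices $i\le b$. The vector $\sum_it_i'\psi_i$ has at most $\min\{2rN,b+2N\}$ nonzero entries. The vector $\sum_it_i''\psi_i$ has at most $\min\{2nN,m\}$. By Markov's inequality, except with probability $\eta/2$,
$$r\le C_\eta n/h\qquad\text{and}\qquad\|y\|_2^2\le C_\eta n/m.$$
We combine these bounds with (11) and Cauchy–Schwarz, using $h\ge S$ and $N\le2m/\lambda$. With probability at least $1-\eta$,
$$\|z\|_1^2\le C_\eta\left(\min\Big\{\frac{n^2}{S\lambda},\ \frac nS+\frac n\lambda\Big\}+\min\Big\{\frac{n^3}{\lambda m},\ \frac{n^2}m\Big\}\right).\tag{16}$$

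If $n\le\varepsilon S\min(\lambda,S)$, use the second term of each minimum and $S^3\le m$. If $n\le\varepsilon S\sqrt\lambda$, use the first term of each minimum and $S^2\sqrt\lambda\le m$. In either case, the right side of (16) is at most $3C_\eta\varepsilon S$. For small $\varepsilon$, this is at most $\eta^2S=\eta^2\|x_0\|_1^2$.

Finally, $\max\{\min(\lambda,S),\sqrt\lambda\}\ge\frac12\min\{\lambda,S+\sqrt\lambda\}$, which gives the range (15). ∎

*Remark 2:* The bound (15) is optimal up to powers of $\log p$. Fix $k$ and $\rho<\rho'<1/2$, and let $U$ be any unitary matrix with $\mu_U\le\mu$ and $N_1(U,S,\rho)=O(S\log p)$. In the range (3), the second bound in (4) gives
$$N_k(U,S,\rho')=O(S^2\log^3p+\mu S\log^2p),$$
while (2) gives $N_k(U,S,\rho')=O(\mu^2S\log^5p)$. Up to logarithms, the worst loss from mixing is therefore as follows.

| Coherence bound | Worst loss factor |
|---|---|
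| $\sqrt{c_3\log p}\le\mu\le\sqrt S$ | $\mu^2$ |
| $\sqrt S\le\mu\le S$ | $S$ |
| $S\le\mu\le\sqrt p$ | $\mu$ |

### B. Normalized Columns

Definition 2 scales all columns by the same factor, as does [7, Theorem 1]. One may instead scale each column to unit norm, as in [7, Definition 2]. Mendelson [18] showed that normalization need not remove the effect of heavy tails on BP. It does not remove the effect of mixing either.

*Corollary 2:* Fix $k\ge2$ and $\eta\in(0,1)$. There are positive constants $c_5,c_6$, depending only on $k$ and $\eta$, such that for large $p=km$ and $\log^2p\le S\le m^{1/5}$, some real orthogonal $U$ has the following property. For every $n$ with
$$c_5S\log p\le n\le c_6S^2,$$
each of these statements holds with probability at least $1-\eta$:

- BP recovers all $S$-sparse signals from the column-normalized $A_1$.
- BP fails on some $S$-sparse signal for the column-normalized $A_k$.

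*Proof:* Apply Theorem 3 with $\mu^2=S$, $\rho=1/10$, and $\eta$ replaced by $\min\{\eta/2,1/5\}$.

The squared norm of column $j$ of $A_k$ is the average of $m|\Phi_{ij}|^2$ over $i\in\Omega$. The summands lie in $[0,kS]$, and the average has mean one. The Chernoff bound applies, since Maclaurin's inequality bounds the moment generating function by that for independent draws. Hence, for large $c_5$, all column norms lie in $[1/2,2]$ except with probability $1/p$. The same is true of $A_1$.

On these events, normalization changes ratios of $\ell_1$ norms by a factor of at most four. The normalized $A_1$ therefore belongs to $NSP(S,2/5)$. For the normalized $A_k$, the rescaled versions of $z$ and $x_0$ have equal observations, and the ratio of their $\ell_1$ norms is at most $4/5$. ∎

## IV. DISCUSSION

These results limit how far the guarantee of [7] can be improved. Successful recovery from canonical samples of $U$ does not transfer to mixed samples at a cost depending only on $k$. Under the hypotheses of Corollary 1, the worst cost has exact order $\sqrt{(p/k)\log k}$. Moreover, for fixed $k$ and $c_3\log p\le\mu^2\le S\le m^{1/5}$, the factor $\mu^2S$ in (2) is necessary even among matrices of coherence at most $\mu$ whose canonical subsampling recovers at the Gaussian rate.

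The obstruction is an exact kernel vector, so the lower bounds also apply to any RIP of $A_k$ strong enough to imply recovery. We do not claim that $A_1$ has the RIP in our examples. They refute the conjecture as a statement about recovery for a fixed $U$. They do not address its reading as a comparison of RIP thresholds, or of worst-case bounds at equal coherence. The matrices are also specially constructed, and they give no new lower bound for the Fourier or Walsh transform.

Two quantitative questions remain. We restricted $S$ in order to cancel the residue on the generic rows cheaply, and we do not know the worst loss at all larger sparsities. The logarithmic factors in Remark 2 are also undetermined.

## APPENDIX
## PROOF OF LEMMA 3

For a fixed unit vector $u$, the variable $\|\Pi u\|_2^2$ has the law of $\sum_{i\le d}g_i^2/\sum_{i\le D}g_i^2$, where the $g_i$ are independent standard Gaussians. The chi-square tail bounds give
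$$\Pr\left(\Big|\|\Pi u\|_2^2-\frac dD\Big|>C\,\frac{\sqrt{dt}+t}D\right)\le4e^{-t}$$
for $0<t\le cD$. For larger $t$ the inequality is trivial after enlarging $C$.

The unit sphere of $V$ has a $1/4$-net with at most $9^n$ points. The norm of a symmetric operator on $V$ is at most twice the largest modulus of its quadratic form on this net. A union bound with $t=3n+\tau$ therefore bounds the norm in Lemma 3 by $2C(\sqrt{dt}+t)/D$, except with probability $4e^{-\tau}$. Integration over $\tau>0$ completes the proof. ∎
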